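# Differentially Private Attention Before the Weights Are Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Song, Yang and Zhou release the attention matrix of $XX^\top$ under differential privacy, with error independent of the number of features, and ask about asymmetric attention. A general head has logits $XWX^\top$. We determine how well one private release of $X$ can serve a head $W$ that is named afterwards.

Dimension-free error is impossible: for heads of rank $k$, the error of every release grows as $\sqrt k$ until it matches that of uniform attention. More precisely, for every list of singular values of $W$, adding Gaussian noise to $X$ is an optimal release. This holds up to an absolute constant for long contexts, and up to logarithmic factors already for two tokens. The loss comes from not knowing the head. For any list of heads given in advance, we give an efficient algorithm whose error grows only polylogarithmically with their number and rank.

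## 1 INTRODUCTION

Transformers [VSP+17] compare tokens through attention heads. Given embeddings $X\in\mathbb R^{n\times d}$, a head forms queries $XW_Q$ and keys $XW_K$, and applies a softmax to $XWX^\top$, where $W=W_QW_K^\top$. The embeddings may be sensitive, and the attention matrix can reveal them.

Gao, Song, Yang and Zhou [GSYZ23] study this risk for $W=I$ and $d\gg n$. They protect a bounded change to one feature column, and publish a private approximation of $XX^\top$ whose accuracy does not depend on $d$. Their setting is static: the release is computed once and then reused. They leave asymmetric attention as an open problem.

Once weights are present, reuse means more. The same embeddings are read by many heads, including heads of models that did not exist when the release was made. Publishing a noisy copy of $X$ supports all of them. However, the noise in the queries then multiplies the noise in the keys, and the error grows with the rank of the head. For $W=I$ this loss can be avoided, so one might hope that a better release avoids it in general. We prove that none does.

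### 1.1 Key Definitions

We use the datasets and neighbors of [GSYZ23]. Throughout, $\|\cdot\|_\infty$ is the largest absolute entry.

**Definition 1.1 (Datasets and privacy).** The class $\mathcal X$ consists of all $X\in\mathbb R^{n\times d}$ such that $XX^\top\succeq\eta I$, $\|XX^\top\|_\infty\le r$, and every column has norm at most $\alpha$. Two datasets are neighbors if they differ in one column, by at most $\beta$ in Euclidean norm. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(X)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(X')\in\mathcal O]+\delta$$
for all events $\mathcal O$ and all neighbors $X,X'\in\mathcal X$.

We always assume $n\ge2$, $r,\epsilon,\delta\in(0,0.1)$, $\eta\le r/2$ and $\beta\le\alpha$. The failure probability is $\gamma\in(0,0.01]$. We write
$$\sigma:=4\beta\sqrt{\log(1/\delta)}/\epsilon,\qquad \lambda:=\log(1/\gamma).$$

**Definition 1.2 (Heads).** A head is a matrix $W\in\mathbb R^{d\times d}$ with $\|W\|\le1$. For $A=XWX^\top$, its attention matrix is
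$$\mathsf{Att}(X,W):=\mathsf D(A)^{-1}\exp(A),\qquad \mathsf D(A):=\operatorname{diag}(\exp(A)\mathbf 1_n),$$
with $\exp$ applied entrywise. The error of an estimate $\widehat P$ is $n\|\widehat P-\mathsf{Att}(X,W)\|_\infty$.

We include the factor $n$ because attention entries have order $1/n$. The uniform matrix has error at most $3r$, so a useful guarantee must be well below $r$. On this scale, the $(1\pm\rho)$ spectral approximation of $XX^\top$ in [GSYZ23] gives error $O(\rho r)$.

**Definition 1.3 (Reusable release).** A reusable release is an $(\epsilon,\delta)$-DP mechanism $Z=\mathcal M(X)$ together with a decoder. It has error $E$ on a family $\mathcal W$ if, for each fixed $X\in\mathcal X$ and $W\in\mathcal W$, the decoder computes from $(Z,W)$ an estimate of error at most $E$ with probability at least $1-\gamma$.

There is no limit on running time or on the size of $Z$. Accuracy is required for only one head at a time, and that head does not depend on the coins of $\mathcal M$.

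### 1.2 Our Result

**Theorem 1.4 (Main result, informal version of Theorem 4.1).** Let $d$ be large and $\delta\le1/d$. Every reusable release for heads of rank $k$ has error
$$\Omega\Big(\min\Big\{r,\ \frac{\beta}{\epsilon}\sqrt{r}+\frac{\beta^2}{\epsilon^2}\sqrt{k}\Big\}\Big).$$
If also $n$ and $\alpha/\beta$ are large, $\delta\le d^{-6}$ and $\gamma\le1/n$, then the optimal error is
$$\Theta\big(\min\{r,\ \sigma\sqrt{r\lambda}+\sigma^2\sqrt{k\lambda}\}\big).$$
In that case the release $X+\sigma G$, with $G$ standard Gaussian, is optimal up to an absolute constant for every prescribed list of $k$ singular values.

The lower bound holds even when $W_Q=W_K$. It is not caused by the number of heads, as the next result shows.

**Theorem 1.5 (Informal version of Theorem 4.2).** For any $H$ heads given in advance, symmetric or not, an efficient $(\epsilon,\delta)$-DP algorithm releases all $H$ attention matrices with error $\sigma\sqrt r\cdot\operatorname{polylog}(nHk/\gamma)$.

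Within the hypotheses of [GSYZ23], the two errors can be as far apart as $\Omega(r)$ and $d^{-1/4}\operatorname{polylog}d$ (Corollary 4.3).

**Roadmap.** Section 2 reviews earlier work and Section 3 collects tools. Section 4 gives the formal results, Section 5 explains the ideas, and Section 6 concludes. The appendix proves the supporting lemmas.

## 2 RELATED WORK

### 2.1 Private Attention and Gram Matrices

The algorithm of [GSYZ23] uses the Gaussian sampling mechanism of [AKT+22], a relative of [BBDS12]. Kenthapadi, Korolova, Mironov and Mishra [KKMM13] showed that projecting before adding noise removes the dimension dependence of input perturbation for pairwise distances. Other mechanisms for similarity matrices appear in [CdE+24, RR26]. All of these fix the inner product before the release. The cross-attention structure of [KLS+24] accepts later queries, but those are public vectors. In our problem both arguments of the bilinear form are private.

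### 2.2 Queries Named After the Release

The closest lower bounds we know concern linear queries. McGregor et al. [MMP+10] prove a square-root lower bound for two-party inner products. Wang, Ying and Zhang [WYZ15] show that randomized response has optimal order in the database size for statistical queries not known in advance. From [MMP+10] we take the idea of treating the posterior of a private release as a source of nearly unbiased bits.

A diagonal head is a linear query on the squared features, so these works already suggest a $\sqrt k$ term. Diagonal heads do not give our bound, however. For one token and $\alpha=\beta$, Laplace noise on the squared features answers them with error $O(\beta^2\sqrt k/\epsilon)$. To our knowledge, the factor $\epsilon^{-2}$, the sharp dependence on $\delta$ and $\gamma$, and the formula for every spectrum are new.

There is also a quantum analogy. A Frobenius norm governs the cost of classical shadows [HKP20, GPS24], while observables known at measurement time can be much cheaper [AR19]. We use no results from that literature.

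### 2.3 Quadratic Statistics and Private Multiplicative Weights

In the local model, interaction helps for quadratic statistics [BRS23, GKK+23]. Those lower bounds restrict how the data are accessed, whereas ours allows an arbitrary central curator.

Our algorithm for known heads borrows their idea of publishing one factor of a quadratic form and then querying the other. It combines this with private multiplicative weights [HR10, HLM12] and with matrix exponentiated gradient [TRW05], analyzed as in [HKS12].

## 3 PRELIMINARY

### 3.1 Notations

The $i$-th row of $X$ is the token $x_i$, so $\|x_i\|_2^2\le r$ on $\mathcal X$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle M,N\rangle=\operatorname{tr}(M^\top N)$, and $t_+=\max\{t,0\}$. Implied constants are absolute unless stated otherwise, and we do not optimize them.

A *spectrum* is a vector $w$ with $1=w_1\ge\dots\ge w_k>0$. Let $\mathcal W(w)$ be the heads whose nonzero singular values are $w$, and let $\mathcal W_+(w)$ be the positive semidefinite ones. Define $\Psi:=\Psi_1+\Psi_2$, where
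$$\Psi_1(\tau,\lambda):=\min\{r,\tau\sqrt{r\lambda}\},\qquad 
\Psi_2(\tau,\lambda):=\min_{t\ge0}\big\{rt+\tau^2\sqrt\lambda\,\|(w-t\mathbf 1_k)_+\|_2\big\}.$$
Taking $t=1$ shows $\Psi_2\le r$. For $w=\mathbf 1_k$ we have $\Psi_2=\min\{r,\tau^2\sqrt{k\lambda}\}$.

### 3.2 Previous Tools

Say that a pair of distributions has *cost* $\rho$ if, for every $a>1$, both Rényi divergences of order $a$ between them are at most $\rho a$.

**Fact 3.1 ([DR14, BS16]).**

- **Part 1.** Costs add under adaptive composition. Gaussians with covariance $\sigma^2I$ and means at distance $s$ have cost $s^2/(2\sigma^2)$. A pair with likelihood ratio in $[e^{-s},e^s]$ has cost $s^2/2$.
- **Part 2.** Cost $\epsilon^2/(8\log(1/\delta))=2\beta^2/\sigma^2$ on all neighbors implies $(\epsilon,\delta)$-DP.
- **Part 3.** Along a path of $g$ neighbor steps, $(\epsilon,\delta)$-DP implies the same inequality with parameters $(g\epsilon,\ ge^{g\epsilon}\delta)$.

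**Fact 3.2 ([BLM13, Ver18]).**

- **Part 1.** Let $Y$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Then $\Pr[Y\le\mu/2]\le e^{-\mu/8}$, $\Pr[Y\ge2\mu]\le e^{-\mu/3}$, and $\Pr[Y\ge t]\le(e\mu/t)^t$ for $t\ge\mu$.
- **Part 2.** A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.
- **Part 3 (Hanson–Wright).** For a standard Gaussian vector $g$, we have $|g^\top Mg-\operatorname{tr}M|=O(\|M\|_F\sqrt t+\|M\|t)$ with probability at least $1-2e^{-t}$.

**Lemma 3.3 (Logits and attention).** Let $\|A\|_\infty\le r$ and $P=\mathsf D(A)^{-1}\exp(A)$.

- **Part 1.** If $\|B\|_\infty\le r$, then $\mathsf D(B)^{-1}\exp(B)$ estimates $P$ with error at most $4\|A-B\|_\infty$.
- **Part 2.** An estimate of $P$ with error $E$ determines each $A_{ii}-A_{in}$ to within $2.5E$.

*Proof.* The entries of $P$ lie in $[e^{-0.2}/n,e^{0.2}/n]$. For Part 1, put $t=\|A-B\|_\infty\le0.2$. Corresponding attention entries have ratio in $[e^{-2t},e^{2t}]$, and $e^{0.2}(e^{2t}-1)\le4t$.

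For Part 2, raise all estimated entries to at least $0.8/n$, which does not increase the error. Now use $A_{ii}-A_{in}=\log P_{ii}-\log P_{in}$ and the fact that $\log$ is $1.25n$-Lipschitz on $[0.8/n,\infty)$. ∎

## 4 MAIN RESULT

**Algorithm 1 (Reusable release).**

1. Publish $Z=X+\sigma G$, where $G$ has independent standard Gaussian entries.
2. Given $W\in\mathcal W(w)$, let $t$ attain $\Psi_2(\sigma,\log(n/\gamma))$. Form $W'$ by replacing each singular value $w_j$ with $(w_j-t)_+$.
3. Let $B$ be $ZW'Z^\top-\sigma^2\operatorname{tr}(W')I$, with entries clipped to $[-r,r]$. Return $\mathsf D(B)^{-1}\exp(B)$.

**Theorem 4.1 (Main result).** There is an absolute constant $C_0$ with the following property. Let $w$ be a spectrum of length $k$, and define $L$ according to one of two regimes.

- **Regime I.** $L=1$ and $\delta\le1/d$.
- **Regime II.** $L=\log(1/\delta)$, $\delta\le d^{-6}$, $\alpha\ge L\beta/\epsilon$ and $n\ge C_0kL^2/\epsilon^2$.

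Suppose that $\lambda\ge C_0\epsilon^2$ and $d\ge C_0\big(n+nr/\alpha^2+(k+\lambda)L/\epsilon^2\big)$. Then:

- **Part 1.** Every reusable release has error $\Omega(\Psi(\beta\sqrt L/\epsilon,\lambda))$ on $\mathcal W_+(w)$.
- **Part 2.** Algorithm 1 is $(\epsilon,\delta)$-DP and has error $O(\Psi(\sigma,\log(n/\gamma)))$ on $\mathcal W(w)$. This part needs none of the conditions above.
- **Part 3.** In Regime II with $\gamma\le1/n$, the optimal error on either family is $\Theta(\Psi(\sigma,\lambda))$. In Regime I, the two bounds differ by a factor $O(\log(1/\delta)\sqrt{\log n})$.

The condition $\lambda\ge C_0\epsilon^2$ holds as soon as either $\epsilon$ or $\gamma$ is below an absolute constant.

*Proof.* **Proof of Part 1.** Evaluate $\Psi_1,\Psi_2$ at $(\beta\sqrt L/\epsilon,\lambda)$. Lemma B.2 gives $E=\Omega(\Psi_1)$. Lemma B.3 gives $E=\Omega(\Psi_2)$ unless $\Psi_2=O(\Psi_1)$.

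**Proof of Part 2.** Neighbors are at Frobenius distance at most $\beta$, so privacy follows from Fact 3.1.

Put $\lambda'=\log(n/\gamma)$, and let $g_i$ be the rows of $G$. Before clipping, $B_{ij}-x_i^\top Wx_j$ equals
$$x_i^\top(W'-W)x_j+\sigma(g_i^\top W'x_j+x_i^\top W'g_j)+\sigma^2\big(g_i^\top W'g_j-\mathbf 1[i=j]\operatorname{tr}W'\big).$$
The first term has absolute value at most $rt$. Apply Gaussian tails to the second term and Hanson–Wright to the third, concatenating $g_i$ and $g_j$ when $i\ne j$. With probability at least $1-\gamma$, all entries have error at most
$$rt+O\big(\sigma\sqrt{r\lambda'}+\sigma^2\sqrt{\lambda'}\|W'\|_F+\sigma^2\lambda'\big).$$
If $\sigma^2\lambda'\le r$, this is $O(\Psi(\sigma,\lambda'))$. Otherwise $\Psi_1(\sigma,\lambda')=r$, and clipping bounds the logit error by $2r$. Lemma 3.3 finishes both cases.

**Proof of Part 3.** Use $\Psi(a\tau,b\lambda)\le a^2\sqrt b\,\Psi(\tau,\lambda)$ for $a,b\ge1$. ∎

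**Theorem 4.2 (Known heads).** Let $W_1,\dots,W_H$ be heads of rank at most $k$, given to the mechanism.

- **Part 1.** There is an $(\epsilon,\delta)$-DP algorithm that, with probability at least $1-\gamma$, estimates all the matrices $\mathsf{Att}(X,W_h)$ with error
$$O\big(\sigma\sqrt r\,\log^{1/2}(nHk/\gamma)\,\log^{3/4}(nH/\gamma)\big).$$
It uses $\operatorname{poly}(n,d,H)$ real operations and matrix exponentials.
- **Part 2.** If $\alpha\ge\beta/\epsilon$, $\delta\le\epsilon/10$ and $d>n\lceil r/(2\alpha^2)\rceil$, then one known head of rank one can force error $\Omega(\min\{r,\beta\sqrt r/\epsilon\})$.

The proof is in Appendix C.

**Corollary 4.3 (Separation).** Fix $n$, $r$, $\eta=r/2$, $\gamma=0.01$ and a sufficiently small $\epsilon$. Let $d\to\infty$ with $\delta=1/d$ and $\alpha=\beta=d^{-1/4}$. Then every reusable release has error $\Omega(r)$ on orthogonal projections. Any $\operatorname{poly}(d)$ known heads can be released with error $d^{-1/4}\operatorname{polylog}d$.

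*Proof.* Apply Regime I with $w=\mathbf 1_k$ and $k=\lfloor\epsilon^2d/(2C_0)\rfloor$. Then $\beta^2\sqrt k/\epsilon^2=\Omega(1)$. The second claim is Theorem 4.2. ∎

With $n,r,\eta,\epsilon,\gamma$ fixed, the sensitivity hypothesis of [GSYZ23] asks only that $\alpha\beta\log(1/\delta)$ be small. It therefore holds in this example for large $d$.

## 5 TECHNIQUE OVERVIEW

**Hiding a token in a subspace.** Take $w=\mathbf 1_k$ and ignore logarithms. Split the features at random into $k$ groups of size about $m=1/\epsilon^2$, and let $W$ project onto the vectors that are constant on each group. Let a token equal $\beta$ on $N$ of the groups and zero elsewhere. Its logit is then about $Nm\beta^2$. For an independent grouping, the logit is much smaller. An accurate decoder must tell these two cases apart.

**Why the decoder fails.** The mechanism sees independent bits and does not know the grouping. It can reveal about $\epsilon^2$ units of information per nonzero feature, hence a constant amount per group. Two random choices of $N$ groups overlap in about $N^2/k$ groups. A second-moment calculation, of the kind used in sparse signal detection [Bar02], then rules out reliable testing up to $N\approx\sqrt k$. This gives the term $\beta^2\sqrt k/\epsilon^2$.

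**Approximate privacy.** The second moment need not be small when $\delta>0$. We replace the posterior by a nearby distribution whose squared biases have a bounded sum along every path.

To gain the factor $\log(1/\delta)$, we let many tokens share each column. Group privacy, used for a similar purpose in [SU16], limits the information about a whole column to $O(\log(1/\delta))$. Some token receives only a small share of it.

**General spectra.** We choose the $N$ groups with unequal probabilities. The norm of the token limits their $\ell_1$ norm, and the second moment limits their $\ell_2$ norm. The dual of this optimization problem is exactly the soft thresholding in Algorithm 1.

**Known heads.** Write $W_h(x_j+\sigma g_j)$ as a vector of small Euclidean norm plus a vector with small entries. The first part can be paired with a second noisy copy of $x_i$. The second part is a linear query of low sensitivity.

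A matrix learner shared by all tokens answers these queries with few updates per token on average. Tokens that use too many updates are postponed, and their number halves in each phase.

## 6 CONCLUSION

The dimension-free guarantee of [GSYZ23] extends, up to logarithms, to any polynomial-size list of asymmetric heads. It does not extend to heads named after the release. For those, noise added to the input is optimal.

Our constant-factor result requires Regime II. The exact logarithmic factors for short contexts remain open, as does the rate for ranks between order $\epsilon^2d/L$ and $d$.

# Appendix

**Roadmap.** Appendix A constructs random datasets and bounds what a private release reveals about them. Appendix B constructs the hard heads and completes the lower bound. Appendix C proves Theorem 4.2.

## A HARD DATASETS AND THEIR POSTERIORS

In Appendices A and B, assume the hypotheses of Theorem 4.1, and fix a reusable release $\mathcal M$ with error $E$ on $\mathcal W_+(w)$. Put
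$$\tau:=\beta\sqrt L/\epsilon,\qquad m:=\lceil L/\epsilon^2\rceil.$$
Then $m\ge100L$ and $\tau^2\le\beta^2m\le2\tau^2$.

### A.1 The Random Dataset

**Definition A.1.** The construction has parameters $p,d_0,a$. With $\mu:=pd_0$, we require
$$p\le10^{-3},\qquad \mu\ge100L,\qquad 0<a\le\beta,\qquad 14\mu a^2\le r,$$
as well as $1/p=O(k)$ and $d_0=O((k+\lambda)m)$.

Let $n_0=1$ in Regime I, and $n_0=\lceil L^2/(100\epsilon^2p)\rceil$ in Regime II. Put $\nu=pn_0$. Let $\xi\in\{0,1\}^{n_0\times d_0}$ have independent Bernoulli$(p)$ entries, with rows $\xi_i$. The matrix $X(\xi)$ has three kinds of columns.

- There are $d_0$ *active* columns. They contain $a\xi$ in the first $n_0$ rows and zeros below.
- Each token has its own $q=\lceil r/(2\alpha^2)\rceil$ *padding* columns. They contain $\sqrt{r/(2q)}$ in that token's row and zeros elsewhere. Thus the padding of token $i$ is $\sqrt{r/2}\,v_i$, for orthonormal vectors $v_1,\dots,v_n$.
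- The remaining columns are zero. Let $e'_1,\dots,e'_k$ be the coordinate vectors of $k$ of them.

For large $C_0$, there are enough columns and $n_0<n$.

Call $\xi$ *legal* if each row has at most $7\mu$ ones and, in Regime II, each column has at most $7\nu$ ones. Set $Z=\mathcal M(X(\xi))$ for legal $\xi$, and $Z=\bot$ otherwise.

**Lemma A.2.**

- **Part 1.** If $\xi$ is legal, then $X(\xi)\in\mathcal X$. This remains true when active entries are shrunk toward zero.
- **Part 2.** There is a $\zeta$ with $\mu(\delta+\zeta)\le0.002$ such that $\xi$ is illegal with probability at most $\zeta$, even after one specified entry is set to $1$. In Regime II we may take $\zeta=\delta$.

*Proof.* In Regime II, we have $L\le L^2/(100\epsilon^2)\le\nu\le L^2/(50\epsilon^2)$. Hence
$$\sqrt{7\nu}\le0.375L/\epsilon. \tag{1}$$

**Proof of Part 1.** The padding gives $XX^\top\succeq(r/2)I$. Squared row norms are at most $r/2+7\mu a^2\le r$. Padding columns have norm at most $\alpha$. Active columns have norm at most $\beta\le\alpha$ in Regime I, and at most $\beta\sqrt{7\nu}\le\alpha$ in Regime II.

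**Proof of Part 2.** It suffices that, before the entry is set, all rows have fewer than $6\mu$ ones and, in Regime II, all columns have fewer than $6\nu$. By Fact 3.2, we may take $\zeta=2^{-6\mu}$ in Regime I. In Regime II the failure probability is at most
$$n_02^{-6\mu}+d_02^{-6\nu}\le2d\delta^4\le\delta.$$
Finally, $\mu\delta\le pd_0/d\le10^{-3}$ and $\mu2^{-6\mu}\le10^{-3}$. ∎

### A.2 Posterior Biases

For a token $i\le n_0$ and an active column $c$, define
$$q_c:=\Pr[\xi_{ic}=1\mid Z,\xi_{i1},\dots,\xi_{i,c-1}],\qquad \bar q_c:=\min\{q_c,2p\}.$$

**Lemma A.3.** Some token $i\le n_0$ satisfies both of the following.

- **Part 1.** $\mathbb E\sum_c(q_c-\bar q_c)\le0.002$.
- **Part 2.** $\mathbb E\sum_c(\bar q_c-p)^2/p\le2400\mu/m+0.008$.

*Proof.* **Proof of Part 1.** Fix any $i$ and $c$, and put $\delta'=\delta+\zeta$. Let $P_b$ be the law of $(Z,\xi_{i,<c})$ given $\xi_{ic}=b$, and let $P=pP_1+(1-p)P_0$.

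Condition on the other entries of $\xi$. Except with probability $\zeta$, the two completions are legal and give neighboring datasets. Thus $P_0$ and $P_1$ satisfy the $(\epsilon,\delta')$ inequality in both directions. By taking mixtures, so do $P_1$ and $P$. Since $q_c=p\,dP_1/dP$, we obtain
$$\mathbb E(q_c-e^\epsilon p)_+\le p\delta',\qquad \mathbb E(e^{-\epsilon}p-q_c)_+\le p\delta'. \tag{2}$$
As $e^\epsilon\le2$, summing the first bound proves Part 1 for every $i$.

**Proof of Part 2 in Regime I.** Let $R_c$ be the distance from $\bar q_c$ to $[e^{-\epsilon}p,e^\epsilon p]$. Then $R_c\le p$, and $\mathbb ER_c\le2p\delta'$ by (2). Also
$$(\bar q_c-p)^2/p\le(2\epsilon p+R_c)^2/p\le8\epsilon^2p+2R_c.$$
The expected sum is therefore at most $8\epsilon^2\mu+4\mu\delta'\le16\mu/m+0.008$.

**Proof of Part 2 in Regime II.** We first bound the information about one column $u=\xi_{*,c}$. Let $Y$ consist of $Z$ and the other columns of $\xi$. Let $Y_0$ be the same object when column $c$ is set to zero before the release. Then $Y_0$ is independent of $u$.

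Define $f(u,y)=\Pr[u\mid Y=y]/\Pr[u]$, using any version of the conditional distribution. For each fixed $y$, its mean over $u$ is $1$. Markov's inequality gives $\Pr[f(u,Y_0)>e^t]\le e^{-t}$.

For legal $\xi$, we can shrink column $c$ to zero inside $\mathcal X$ in $g=\lceil\sqrt{7\nu}\rceil$ neighbor steps. By (1), $g\epsilon\le L/2$. Group privacy now gives
$$\Pr[f(u,Y)>e^t]\le e^{L/2-t}+g\sqrt\delta+\zeta\le e^{L/2-t}+d\sqrt\delta.$$
Moreover, $\log f\le n_0\log(1/p)\le d^2$. Integrating this tail over $[0,d^2]$ bounds the mutual information:
$$I(u;Y)\le L/2+1+d^3\sqrt\delta\le3L.$$

It follows that
$$\sum_iI(\xi_i;Z)\le I(\xi;Z)\le\sum_cI(\xi_{*,c};Z,\xi_{*,-c})\le3Ld_0,$$
where the first step uses independence of the rows, and the second uses independence of the columns and the chain rule. Hence some token has
$$I(\xi_i;Z)\le3L\mu/\nu\le600\mu/m.$$

For this token, the chain rule gives $I(\xi_i;Z)=\sum_c\mathbb E\operatorname{kl}(q_c\|p)$, where $\operatorname{kl}$ is binary relative entropy. The function $\operatorname{kl}(\cdot\|p)$ increases on $[p,1]$ and has second derivative at least $1/(2p)$ on $(0,2p]$. Thus $\operatorname{kl}(q_c\|p)\ge(\bar q_c-p)^2/(4p)$, which proves the claim. ∎

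Fix this token $i$ from now on. Put $C_1=25000$ and
$$V:=C_1\mu/m+0.1.$$

### A.3 Tame Densities

**Definition A.4.** Let $\phi(t)=(t-p)/\sqrt{p(1-p)}$. A density $F$ with respect to Bernoulli$(p)^{d_0}$ is *tame* if
$$F(x)=\prod_c\big(1+b_c(x_{<c})\phi(x_c)\big),$$
where all factors are nonnegative and $\sum_cb_c(x_{<c})^2\le V$ for every $x$.

**Lemma A.5.** There are tame densities $F_z$ with the following property. If $\widetilde\xi$ is drawn from $F_Z$, then the laws of $(Z,\widetilde\xi)$ and $(Z,\xi_i)$ are within total variation distance $0.2$.

*Proof.* Regard $q_c$ as a function of $z$ and the preceding bits, setting $q_c=p$ on impossible histories. Define $\widetilde q_c=\bar q_c$ if
$$\sum_{c'\le c}\frac{(\bar q_{c'}-p)^2}{p(1-p)}\le V,$$
and $\widetilde q_c=p$ otherwise. Sampling successive bits with probabilities $\widetilde q_c$ gives a tame density, with $b_c=(\widetilde q_c-p)/\sqrt{p(1-p)}$.

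Given $Z$, generate both sequences from the same uniform variables $U_c$. They agree unless, along the true sequence, the displayed sum exceeds $V$ or some $U_c$ lies in $(\bar q_c,q_c]$. By Lemma A.3 and Markov's inequality, these events have probabilities at most $0.1$ and $0.002$. ∎

**Lemma A.6.** Let $(x_c,x'_c)$ be independent pairs of Bernoulli$(p)$ variables, each pair with correlation $\rho$. Every tame $F$ satisfies
$$\mathbb E[F(x)F(x')]\le e^{|\rho|V}.$$

*Proof.* Write $b_c$ and $b'_c$ for the coefficients along $x$ and $x'$. Given the earlier pairs,
$$\mathbb E\big[(1+b_c\phi(x_c))(1+b'_c\phi(x'_c))\big]=1+\rho b_cb'_c\le e^{|\rho|(b_c^2+b_c'^2)/2}.$$
Divide the product inside the expectation by the right side, and multiply over $c$. The partial products form a nonnegative supermartingale starting at $1$. Its final value is at least $F(x)F(x')e^{-|\rho|V}$. ∎

## B HARD HEADS

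### B.1 From Testing to Attention Error

Let $\omega$ be a finite random variable jointly distributed with $\xi_i$. Suppose it determines a head $W_\omega\in\mathcal W_+(w)$ with $W_\omega v_n=0$. We compare two experiments.

- In the *planted* experiment, $\omega$ is drawn from its conditional law given $\xi_i$, using fresh randomness.
- In the *null* experiment, $\omega$ has the same marginal law but is independent of $(\xi,Z)$.

**Lemma B.1.** Assume the following for some $y\in\mathbb R$ and $\Delta>0$.

- **Requirement 1.** In the planted experiment, $x_i^\top W_\omega x_i\ge y+\Delta$ with probability at least $0.9$.
- **Requirement 2.** In the null experiment, $x_i^\top W_\omega x_i\le y$ with probability at least $1-2\gamma$.
- **Requirement 3.** Under the planted law, every tame $F$ has $\mathbb E_\omega\big[(\mathbb E[F(\xi_i)\mid\omega])^2\big]\le e^{\lambda/2}$.

Then $E\ge\Delta/5$.

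*Proof.* Suppose $E<\Delta/5$. Since $x_n=\sqrt{r/2}\,v_n$, the logit $A_{in}$ is zero. By Lemma 3.3, for each legal $\xi$ and each $\omega$, the decoder estimates $A_{ii}$ with error less than $\Delta/2$, except with probability $\gamma$.

Consider the test on $(Z,\omega)$ that accepts when $Z\ne\bot$ and this estimate exceeds $y+\Delta/2$. Its null acceptance probability is at most $3\gamma$. Its planted acceptance probability is at least $0.9-\gamma-\zeta\ge0.8$.

Now generate $\omega$ from $\widetilde\xi$ in place of $\xi_i$. By Lemma A.5, the test accepts with probability at least $0.6$. By Bayes' rule, the new law of $(Z,\omega)$ has density $(z,\omega)\mapsto\mathbb E[F_z(\xi_i)\mid\omega]$ with respect to the null law. Cauchy–Schwarz and Requirement 3 give
$$0.36\le3\gamma e^{\lambda/2}=3\sqrt\gamma\le0.3,$$
a contradiction. ∎

Below, we identify vectors in $\mathbb R^{d_0}$ with vectors supported on the active columns.

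### B.2 The First-Order Term

**Lemma B.2.** $E=\Omega(\Psi_1(\tau,\lambda))$.

*Proof.* Let $p\le10^{-3}$ be a sufficiently small absolute constant, and set
$$d_0=\Big\lfloor\frac{\lambda m}{4C_1p}\Big\rfloor,\qquad a=\min\Big\{\beta,\sqrt{\frac r{14\mu}}\Big\}.$$
Then $\lambda m/(8C_1)\le\mu\le\lambda m/(4C_1)$. Since $\lambda\ge C_0\epsilon^2$, we have $\mu\ge100L$, so Definition A.1 applies. Also $V\le\lambda/4+0.1\le\lambda/2$.

In the planted experiment take $\omega=\xi_i$. Let $u=\omega/\|\omega\|_2$, or $u=e'_1$ if $\omega=0$. Define
$$W_\omega=\tfrac12(u+v_i)(u+v_i)^\top+\sum_{j\ge2}w_je'_je_j'^\top.$$
This head lies in $\mathcal W_+(w)$, annihilates $v_n$, and satisfies
$$x_i^\top W_\omega x_i=\tfrac12\big(a\langle\xi_i,u\rangle+\sqrt{r/2}\big)^2.$$

In the planted experiment, $\langle\xi_i,u\rangle=\|\xi_i\|_2\ge\sqrt{\mu/2}$ with probability at least $1-e^{-\mu/8}\ge0.9$.

In the null experiment, $0\le\langle\xi_i,u\rangle\le\sqrt{\langle\xi_i,\omega\rangle}$. The overlap $\langle\xi_i,\omega\rangle$ is binomial with mean $p\mu$, so it exceeds $\mu/4$ with probability at most $(4ep)^{\mu/4}$. This is at most $\gamma$ for small $p$, because $\mu\ge12\lambda/C_1$.

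Lemma A.6 with $\rho=1$ gives Requirement 3. Thus Lemma B.1 applies with
$$\Delta=0.2\,a\sqrt{\mu r/2}=\Omega(\min\{r,\tau\sqrt{r\lambda}\}).\qquad∎$$

### B.3 The Second-Order Term

Fix an absolute constant $\theta\in(0,10^{-3}]$ with $(e^{4C_1}+4C_1)\theta^2\le1/2$. In this subsection $\Psi_1$ and $\Psi_2$ are evaluated at $(\tau,\lambda)$.

**Lemma B.3.** If $\Psi_2\ge(40/\theta)\Psi_1$, then $E=\Omega(\Psi_2)$.

*Proof.* Since $\Psi_2\le r$, the hypothesis forces $\Psi_1=\tau\sqrt{r\lambda}<r$. Hence $\Psi_1\ge\tau^2\lambda$ and $\Psi_2\ge40\tau^2\lambda/\theta$.

**Choice of probabilities.** The support function of an intersection of two norm balls is the infimal convolution of their support functions. Therefore
$$\max_{\substack{\|z\|_1\le r/\tau^2\\ \|z\|_2\le\sqrt\lambda}}\langle z,w\rangle=\min_{w=w'+w''}\Big\{\frac r{\tau^2}\|w'\|_\infty+\sqrt\lambda\|w''\|_2\Big\}=\frac{\Psi_2}{\tau^2}.$$
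Choose a nonnegative, nonincreasing maximizer $z$. Put $\pi_j=\theta\min\{z_j,1\}$ and $\Gamma=\langle\pi,w\rangle$. The coordinates with $z_j>1$ contribute at most $\|z\|_2^2\le\lambda$ to $\langle z,w\rangle$. Thus
$$\Gamma\ge\frac{\theta\Psi_2}{2\tau^2}\ge20\lambda,\qquad \|\pi\|_2^2\le\theta^2\lambda,\qquad \|\pi\|_1\le\theta\min\Big\{k,\frac r{\tau^2}\Big\}. \tag{3}$$

Partition $[k]$ into $N$ blocks, each of $\pi$-mass in $[1,3]$. A greedy partition works because $\pi_j\le1$ and $\|\pi\|_1\ge\Gamma\ge1$. Note that $N\le\|\pi\|_1$.

Form a random set $S$ by choosing one index from each block, independently and with probability proportional to $\pi_j$. Then $|S|=N$ and $\pi_j/3\le\Pr[j\in S]\le\pi_j$.

**The head.** Take $p=N/k$, $d_0=km$ and $a=\beta$. Then $\mu=Nm$. By (3), $p\le\theta$ and $\beta^2\mu\le2\theta r$. So Definition A.1 applies, and $V\le2C_1N$.

Let $\omega\in[k]^{d_0}$ be uniform and independent of $S$, and put $\xi^S_c=\mathbf 1[\omega_c\in S]$. For every value of $S$, these bits are independent Bernoulli$(p)$. We may therefore take the law of $(\xi^S,\omega)$ as the planted law of $(\xi_i,\omega)$.

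Let $G_j=\{c:\omega_c=j\}$. Put $u_j=\mathbf 1_{G_j}/\sqrt{|G_j|}$, or $u_j=e'_j$ if $G_j$ is empty. These vectors are orthonormal and orthogonal to the padding. Define
$$W_\omega=\sum_jw_ju_ju_j^\top,\qquad Q=\sum_jw_j\langle u_j,\xi_i\rangle^2.$$
Then $W_\omega\in\mathcal W_+(w)$ and $x_i^\top W_\omega x_i=\beta^2Q$.

**Proof of Requirement 1.** The sum $w(S)=\sum_{j\in S}w_j$ has one independent $[0,1]$-valued term per block, and mean at least $\Gamma/3$. Given $S$, the planted value
$$Q=\sum_cw_{\omega_c}\mathbf 1[\omega_c\in S]$$
has independent $[0,1]$-valued terms and mean $m\,w(S)$. Two applications of Fact 3.2 give $Q\ge m\Gamma/12$, except with probability $e^{-\Gamma/24}+e^{-m\Gamma/48}$. This is below $0.1$, since $\Gamma\ge20\lambda>90$.

**Proof of Requirement 2.** Both $\pi$ and $w$ are nonincreasing, so Chebyshev's sum inequality gives
$$p\|w\|_1\le\|\pi\|_1\|w\|_1/k\le\Gamma.$$
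The sum $\sum_jw_j|G_j|=\sum_cw_{\omega_c}$ has mean $m\|w\|_1\ge m\Gamma$. By Fact 3.2, it is at most $2m\|w\|_1$ except with probability $\gamma$. For such an $\omega$, the null experiment has
$$\mathbb E[Q\mid\omega]\le\sum_jw_j(p+p^2|G_j|)\le\Gamma(1+2pm)\le0.012\,m\Gamma,$$
where the last step uses $m\ge100$ and $p\le10^{-3}$.

The function $\sqrt Q=\|W_\omega^{1/2}\xi_i\|_2$ is convex and $1$-Lipschitz in $\xi_i$. Its conditional mean is at most $0.11\sqrt{m\Gamma}$. By Fact 3.2, it exceeds $0.2\sqrt{m\Gamma}$ with probability at most $e^{-0.004m\Gamma}\le\gamma$. Altogether, $Q\le0.04\,m\Gamma$ with probability at least $1-2\gamma$.

**Proof of Requirement 3.** Let $S'$ be an independent copy of $S$, and put $J=|S\cap S'|$. Given $S$ and $S'$, the pairs $(\xi^S_c,\xi^{S'}_c)$ are independent, with correlation
$$\rho=\frac{J/N-p}{1-p}.$$
In particular, $|\rho|V\le4C_1(J+N^2/k)$.

The variable $J$ is a sum of independent indicators, one per block, and $\mathbb EJ\le\|\pi\|_2^2$. Also $N^2/k\le\|\pi\|_1^2/k\le\|\pi\|_2^2$. For tame $F$ we get
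$$
\begin{aligned}
\mathbb E_\omega\big[(\mathbb E[F(\xi_i)\mid\omega])^2\big]
&=\mathbb E_{S,S'}\mathbb E_\omega[F(\xi^S)F(\xi^{S'})]\\
&\le\mathbb E\exp\big(4C_1(J+N^2/k)\big)\\
&\le\exp\big((e^{4C_1}+4C_1)\|\pi\|_2^2\big)\\
&\le e^{\lambda/2}.
\end{aligned}
$$
The first step uses independence of $S$ and $\omega$, and the second is Lemma A.6. The third uses $\mathbb Ee^{tJ}\le\exp((e^t-1)\mathbb EJ)$. The last uses (3) and the choice of $\theta$.

Lemma B.1 now applies with $y=\Delta=0.04\beta^2m\Gamma$. By (3), $\Delta\ge0.02\,\theta\Psi_2$. ∎

## C RELEASE FOR A KNOWN LIST OF HEADS

For the algorithm, divide $X$, $\beta$ and $\sigma$ by $\sqrt r$, so that $\|x_i\|_2\le1$. Add the transposes of all heads to the list, which at most doubles $H$. Write $A^h_{ij}=x_i^\top W_hx_j$, and set
$$\Lambda=\log(nHk/\gamma),\qquad \Lambda_0=\log(nH/\gamma),\qquad s=C\sigma\Lambda^{1/2}\Lambda_0^{3/4},$$
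where $C$ is a large absolute constant. We will estimate every $A^h_{ij}$ to within $5s$. If $s\ge1$, zero suffices, so assume $s<1$. The other parameters are
$$\kappa=\sigma\sqrt{2\log(8nHk/\gamma)},\quad T=\Big\lceil\frac{16\log(enHk)}{s^2}\Big\rceil,\quad M=\lfloor\log_2n\rfloor+1,\quad b=2\sigma\kappa\sqrt{TM}.$$
Substituting gives
$$b\Lambda_0=O(\sigma^2\Lambda\Lambda_0^{3/2}/s)=O(s/C^2). \tag{4}$$

### C.1 Proxies of Low Sensitivity

Publish $y_i=x_i+\sigma g_i$ and $y'_i=x_i+\sigma g'_i$ for all $i$, with independent standard Gaussian noise. Let $u_{jh}$ be $W_hy_j$ with its entries clipped to $[-\kappa,\kappa]$, and put $z_{jh}=W_hy_j-u_{jh}$. Define
$$a^h_{ij}:=\langle x_i,u_{jh}\rangle+\langle y'_i,z_{jh}\rangle.$$

**Lemma C.1.**

- **Part 1.** With $y,y'$ fixed, changing a column of $X$ by $\Delta\in\mathbb R^n$ changes $a^h_{ij}$ by at most $\kappa|\Delta_i|$.
- **Part 2.** With probability at least $1-\gamma/2$, we have $|a^h_{ij}-A^h_{ij}|\le s$ for all $i,j,h$.

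*Proof.* Part 1 follows from $\|u_{jh}\|_\infty\le\kappa$.

For Part 2, the coordinates of $W_hg_j$ have variances $\rho_c\le1$ with $\sum_c\rho_c\le k$. For $t\ge2$, we have $e^{-t^2/(2\rho_c)}\le\rho_ce^{-t^2/2}$. A union bound gives $\|\sigma W_hg_j\|_\infty\le\kappa$ for all $j,h$, except with probability $\gamma/4$.

On this event, $|z_{jh}|\le|W_hx_j|$ coordinatewise, so $\|z_{jh}\|_2\le1$. Now
$$a^h_{ij}-A^h_{ij}=\sigma x_i^\top W_hg_j+\sigma\langle g'_i,z_{jh}\rangle,$$
and $g'$ is independent of $z$. Gaussian tails bound all these differences by $O(\sigma\sqrt{\Lambda_0})\le s$, with a further failure probability of $\gamma/4$. ∎

### C.2 A Shared Learner

Let $\mathcal U$ be the sum of the column spaces of the heads, and let $K=\dim\mathcal U\le Hk$. We may assume $K\ge1$. For a set $S$ of tokens, define operators on $\mathbb R^S\otimes\mathcal U$ by
$$\Pi_i=e_ie_i^\top\otimes I,\qquad O^h_{ij}=\tfrac12\big(e_ie_j^\top\otimes W_h+e_je_i^\top\otimes W_h^\top\big).$$
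Then $\|O^h_{ij}\|\le1$ and $(O^h_{ij})^2\preceq(\Pi_i+\Pi_j)/2$.

Let $\psi$ concatenate the projections of the tokens in $S$ onto $\mathcal U$, and put $R^*=\psi\psi^\top$. We have $\langle O^h_{ij},R^*\rangle=A^h_{ij}$ and $\langle\Pi_i,R^*\rangle\le1$.

The learner maintains $R=e^\Theta$, a matrix exponential, starting from $\Theta=-(\log K)I$. An *update* along $O=\pm O^h_{ij}$ first adds $(s/4)O$ to $\Theta$. Then, while some $l$ has $\langle\Pi_l,R\rangle>2$, it makes a *correction* by subtracting $\Pi_l/4$ from $\Theta$. Call the update *valid* if $\langle O,R^*-R\rangle\ge s$ just before it.

**Lemma C.2.** A sequence consisting only of valid updates has length at most $|S|T/2$. Any sequence of $t$ updates causes $O(|S|+t)$ corrections.

*Proof.* For symmetric $N$ with $\|N\|\le1$, we have $e^N\preceq I+N+N^2$. The Golden–Thompson inequality $\operatorname{tr}e^{\Theta+N}\le\operatorname{tr}(e^\Theta e^N)$ therefore gives
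$$\operatorname{tr}e^{\Theta+N}-\operatorname{tr}e^\Theta\le\langle N+N^2,R\rangle. \tag{5}$$

Consider $\Phi=\operatorname{tr}e^\Theta-\langle\Theta,R^*\rangle$. Initially $\Phi\le|S|\log(eK)$. If $\ell$ is the top eigenvalue of $\Theta$, then at all times
$$\Phi\ge e^\ell-|S|\ell_+\ge-|S|\log|S|.$$

By (5), the first step of a valid update changes $\Phi$ by at most $-s^2/4+s^2/8=-s^2/8$. A correction with $h_0=\langle\Pi_l,R\rangle>2$ changes it by at most $-3h_0/16+1/4<0$. So there are at most $8|S|\log(enK)/s^2\le|S|T/2$ updates.

For the second claim, (5) shows that the first step of any update raises $\operatorname{tr}R$ by at most $2$. Each correction lowers it by at least $3/8$. The trace starts at $|S|$ and stays positive. ∎

### C.3 The Algorithm and Its Analysis

**Algorithm 2 (Known heads).**

1. Publish $y,y'$ and form the proxies. If $T\ge nH$, add independent Gaussian noise of standard deviation $\sigma\kappa\sqrt{nH}$ to each proxy, and return the results.
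2. Otherwise start with $S=[n]$ and run $M$ phases. Each phase initializes a new learner on $S$ and gives each $i\in S$, in order, at most $T$ rounds.
3. In a round for token $i$, the candidates are the signed operators $\pm O^h_{ij}$ with $j\in S$ and $h\in[H]$, together with "stop". Their scores are $\pm(a^h_{ij}-\langle O^h_{ij},R\rangle)$ and $3s$, respectively. Choose one with probability proportional to $e^{\mathrm{score}/b}$.
4. If an operator is chosen, update along it. If "stop" is chosen, token $i$ is *finished* and its turn ends. Record $\langle O^h_{ij},R\rangle$ as the estimate of $A^h_{ij}$ for all $j\in S$ and all $h$, and also as entry $(j,i)$ of the transposed head.
5. At the end of each phase, remove the finished tokens from $S$. After the last phase, return the recorded estimates, with zero for any missing entry.

*Proof of Theorem 4.2.* **Proof of Part 1: privacy.** Fix neighbors whose differing column changes by $\Delta$. Publishing $y,y'$ costs $\beta^2/\sigma^2$.

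If $T\ge nH$, Lemma C.1 bounds the Euclidean sensitivity of the proxies by $\kappa\beta\sqrt{nH}$. Releasing them costs $\beta^2/(2\sigma^2)$.

Otherwise, index the selections by phase, token and round, and treat unused slots as constant outputs. The learner depends only on earlier outputs. By Lemma C.1, a selection for token $i$ has absolute log likelihood ratio at most $2\kappa|\Delta_i|/b$. The selections therefore cost at most
$$\sum_iTM\cdot\frac{2\kappa^2\Delta_i^2}{b^2}\le\frac{\beta^2}{2\sigma^2}.$$
In both cases the total is below $2\beta^2/\sigma^2$, so Fact 3.1 applies.

**Proof of Part 1: accuracy.** Assume the event of Lemma C.1. If $T\ge nH$, the added noise has standard deviation at most $b$. By (4), it is at most $s$ in every entry with probability at least $1-\gamma/2$.

Now suppose $T<nH$. A selection falls more than $s$ below the best score with probability at most $(2nH+1)e^{-s/b}$. There are at most $n^2HM$ selections. By (4), for large $C$, none of them does so with probability at least $1-\gamma/2$.

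On these events, every chosen operator has score at least $2s$, so its update is valid. When "stop" is chosen, all scores are at most $4s$, so the recorded estimates have error at most $5s$.

Each unfinished token causes $T$ valid updates. By Lemma C.2, at most half of $S$ survives a phase, and hence all tokens finish. For any pair of tokens, consider the first phase in which one of them finishes. Both belong to $S$ in that phase, so their entries are recorded for every head.

Finally, multiply the estimates by $r$, clip them to $[-r,r]$, and apply Lemma 3.3. This gives the stated error. The operation count follows from $T<nH$ and Lemma C.2.

**Proof of Part 2.** Return to the original scale. Use the padding of Definition A.1 and one further column, with coordinate vector $e_1$. Take the head $\frac12(e_1+v_1)(e_1+v_1)^\top$.

Compare the two datasets in which this column is zero apart from $X_{11}\in\{0,a\}$, where $a=\min\{\lfloor1/\epsilon\rfloor\beta,\sqrt{r/2}\}$. They are joined inside $\mathcal X$ by at most $1/\epsilon$ neighbor steps. Their values of $A_{11}-A_{1n}$ differ by at least $a\sqrt{r/2}$.

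By Lemma 3.3, error below $a\sqrt{r/2}/5$ would distinguish them with failure probability $\gamma$. Group privacy would then give $0.99\le0.01e+e\delta/\epsilon<0.3$, a contradiction. ∎
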